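# Lateral Predictive Coding Can Undergo Exponentially Many Discontinuous Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear lateral predictive coding, the synaptic weights of $N$ units minimize a free energy that weighs a quadratic energy cost against information robustness. Earlier computations found a few discontinuous transitions of the optimal network as the trade-off temperature varies. We ask how many a single input correlation matrix can produce. For purely inhibitory networks we prove that the maximum is $2^{\Theta(N^2)}$. For weights of unrestricted sign it lies between $2^{N-2}-1$ and $2^{O(N^2)}$. If only transitions away from the stability boundary are counted, this lower bound still holds and the upper bound improves to $2^{O(N\log N)}$. Both lower bounds use specially constructed heterogeneous inputs, arbitrarily close to white noise. The upper bounds hold for every positive definite correlation matrix.

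## Introduction

Neurons within one layer can save energy by predicting each other's inputs and transmitting only the errors [1]. This strategy, lateral predictive coding (LPC), has a simple linear model [2]. Huang, Zhou, Huang and Zhou [3] gave that model a free energy, with a temperature $T$ setting the value of information relative to energy, and found that the optimal network can change abruptly with $T$.

For uniformly correlated inputs and at most ten units, they observed a few discontinuous transitions along each cooling path. With purely inhibitory weights, five units already showed a series of small energy drops. Later studies found two discontinuous transitions in a feature-detection version of the model [4] and examined response time and modularity [5]. To our knowledge, it has not been shown that the number of transitions can grow with $N$, or that it is always finite.

Similar counting problems have been studied in optimization. The regularization paths of the support vector machine [6] and of the Lasso [7] can have exponentially many bends. Those problems are convex, whereas the jumps considered here come from a nonconvex trade-off curve [8]. Parametric zero–one programs can have exponentially many breakpoints [9], and one known way to obtain them is to place binary numbers on a parabola [10]. We borrow that idea. The difficulty is that LPC has no discrete variables and no adjustable objective, so everything must be encoded in one correlation matrix.

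Here we show that suitable inputs produce exponentially many transitions. In inhibitory networks the exponent can be proportional to the number of synapses, and no faster growth is possible. All statements concern global minima of the exact free energy. Full proofs are in the Supplementary Information.

## Model and free energy

We use the model of Ref. [3]. The state $\vec x$ responds to an input $\vec s$ through ${\rm d}\vec x/{\rm d}t=\vec s-A\vec x$, where $A=I+W$. The weight matrix $W$ has zero diagonal, and $w_{ij}>0$ means that unit $j$ inhibits unit $i$. For stability, every eigenvalue of $A$ must have real part at least $10^{-5}$. This threshold is called the *bottomline*.

The *unrestricted model* has no further constraint. The *inhibitory model*, also introduced in Ref. [3], requires all $w_{ij}\ge0$.

Let $C=(c_{ij})=\langle\vec s\,\vec s^{\top}\rangle$ be the input correlation matrix, assumed positive definite. The steady-state output has correlation matrix $M=A^{-1}CA^{-\top}$. The energy, entropy and free energy are

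$$E={\rm Tr}\,M,\qquad S=-\ln\det A,\qquad F=E-TS. \tag{1}$$

A network is *optimal* if it is a global minimizer of $F$ under the constraints. A temperature $T>0$ is a *discontinuous transition* if two optimal networks at $T$ have different entropies. Their energies then differ too, and $E(T)$ jumps. The transition is *away from the bottomline* if every optimal network at $T$ satisfies the eigenvalue constraint strictly.

## A cascade of sign reversals

**Theorem 1.** *For every $N\ge3$ there are matrices $C$, arbitrarily close to $I$, for which the unrestricted model has at least*

$$2^{N-2}-1 \tag{2}$$

*discontinuous transitions in $100<T<200$, all away from the bottomline.*

The construction starts from independent inputs at high temperature, a case that can be solved exactly. There are $2^{N-1}$ optimal networks, with sign patterns ${\rm sign}(w_{ij})=\sigma_i\sigma_j$, where $\sigma_i=\pm1$. A weak rank-one correlation splits their free energies by a term of number-partitioning form [11].

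If one input has a slightly different variance, one of the numbers to be partitioned drifts with $T$, and the best partition changes exponentially often. Each change reverses the signs of at least $2(N-1)$ weights whose magnitudes are of order one.

## A longer cascade in inhibitory networks

A sign pattern $\sigma_i\sigma_j$ carries only one bit per unit. Inhibitory networks can instead use the directions of individual synapses.

**Theorem 2.** *Let $N\ge6$ and $k=\lfloor (N-2)^2/12\rfloor$. There are matrices $C$, arbitrarily close to $I$, for which the inhibitory model has at least*

$$2^{k}-1 \tag{3}$$

*discontinuous transitions, all away from the bottomline and arbitrarily close to $T=2$. All but at most $100k\,2^{k/5}$ of these $2^k-1$ transitions reverse the direction of more than $k/50$ synapses.*

Just below $T=2$, two weakly correlated units prefer a one-way synapse to a reciprocal pair. We use such choices to store an $n\times m$ matrix $\sigma$ of signs, with $nm=k$. In a weak one-way network, the leading contribution to the entropy comes from directed triangles. One extra unit closes the triangles so that $S$ measures $\zeta=u^\top\sigma v$, for fixed positive vectors $u$ and $v$.

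The main step is to make the energy a convex quadratic function of the same number $\zeta$. This requires interactions between synapses with no unit in common. We generate them through a hub unit, whose incoming weights adjust to the row sums $\sigma v$. After unwanted terms are cancelled, the pattern-dependent part of $F$ is, to leading order, a positive multiple of

$$\mu\zeta^2-\tau(T-T_0)\zeta,\qquad \mu,\tau>0. \tag{4}$$

Each of the $2^k$ values of $\zeta$ minimizes this expression in its own temperature interval.

## Upper bounds on the number of transitions

**Theorem 3.** *For every $N\ge2$ and every positive definite $C$, the following bounds hold over all $T>0$, with absolute implied constants.*

*(a) Each of the two models has at most $2^{O(N^2)}$ discontinuous transitions.*

*(b) The unrestricted model has at most $2^{O(N\log N)}$ discontinuous transitions away from the bottomline.*

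Part (a) shows that the exponent in Eq. (3) is optimal up to a constant factor. Part (b) shows that, away from the bottomline, the exponent in Eq. (2) is optimal up to a factor $O(\log N)$.

The improvement in (b) comes from the stationarity condition. The symmetric matrix $Z=TI-2M$ and its diagonal part $D$ satisfy

$$TZ^2-Z^3=2DCD. \tag{5}$$

For generic $C$, the solutions of this equation can be described by $O(N)$ unknowns, although the network has $N(N-1)$ weights.

## Discussion

Restricting the synapses to be inhibitory shrinks the space of networks. Yet for large $N$ it allows far more transitions away from the bottomline than the unrestricted model can have.

Ref. [3] suggested that multiple minima could obstruct gradual learning. Theorem 1 gives a strong example of this. All its competing networks remain strict local minima throughout the temperature window, so a process that follows a local minimum misses every transition.

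Our inputs are finely tuned, with unequal variances and correlations of both signs. The numbers of transitions in Theorems 1 and 2 persist under sufficiently small perturbations of $C$, but we claim no lower bound for typical or uniform inputs. Most of the energy jumps are exponentially small, as they must be because $E(T)$ is monotone.

One gap remains. In the unrestricted model we do not know whether transitions involving the bottomline can raise the count to $2^{\Omega(N^2)}$.

---

# Supplementary Information

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for a vector of ones. In the proofs of Theorems 1 and 2, implied constants may depend on $N$ and on all previously fixed parameters.

## General properties of optimal networks

As noted in Ref. [3], the free energy can be expressed through the eigenvalues $\epsilon_i$ of $M$:

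$$F=\sum_i\Big(\epsilon_i-\frac T2\ln\epsilon_i\Big)+\frac T2\ln\det C. \tag{6}$$

An upper bound on $F$ therefore bounds both $A$ and $A^{-1}$, locally uniformly in $(C,T)$. The constraint set is closed, independent of $(C,T)$, and contains $W=0$. This gives the first of three properties.

**(P1)** Optimal networks exist. If $(C_j,T_j)\to(C,T)$, any corresponding sequence of optimal networks has a subsequence converging to an optimal network for $(C,T)$. The same holds if the bottomline is dropped and $\det A$ is replaced by $|\det A|$.

**(P2)** If $T<T'$, any optimal entropies at these temperatures satisfy $S\le S'$. Indeed, adding the two optimality inequalities gives $(T'-T)(S'-S)\ge0$.

**(P3)** Suppose no optimal network in a closed temperature interval has entropy $S_*$, while optimal entropies on both sides of $S_*$ occur. Then at some temperature in the interval, optimal entropies on both sides coexist. To see this, note that the sets of temperatures admitting each side are nonempty, cover the interval, and are closed by (P1). They must intersect.

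## The unrestricted model: proof of Theorem 1

Fix a small $\delta\in(0,1)$ and let $T\in[100,200]$. Put

$$C=C_0^{1/2}(I-\varepsilon aa^\top)C_0^{1/2},\qquad C_0^{-1/2}={\rm diag}(1+\delta,1,\dots,1). \tag{7}$$

The vector $a$ and then $\varepsilon>0$ will be chosen below. We drop the bottomline, use $|\det A|$, and check afterwards that the minimizers satisfy the constraint.

The matrix $B=C_0^{-1/2}A$ has diagonal $(1+\delta,1,\dots,1)$. In terms of its singular values $\ell_i$,

$$F=\sum_i\phi(\ell_i)-\varepsilon|B^{-1}a|^2+\frac T2\ln\det C_0,\qquad \phi(\ell)=\ell^{-2}+T\ln\ell. \tag{8}$$

Let $L=N+\delta$, and let $B=HO$ be the polar decomposition, with $O$ orthogonal. Then

$$\sum_i\ell_i-L=\tfrac12{\rm Tr}\big[H(I-O)(I-O)^\top\big]\ge\tfrac12\big(\min_i\ell_i\big)|I-O|^2. \tag{9}$$

### Independent inputs

Set $\varepsilon=0$ and minimize $\sum_i\phi(\ell_i)$ subject to $\sum_i\ell_i\ge L$. The function $\phi$ is strictly convex below $\sqrt{6/T}<1/4$ and strictly concave above it. Its derivative is positive exactly when $\ell>\sqrt{2/T}$.

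At a minimizer, all the $\phi'(\ell_i)$ equal one Lagrange multiplier. Some $\ell_i$ is at least $1$, so the multiplier is positive and the constraint is tight. Two coordinates cannot both lie in the concave range, since moving them oppositely would lower the sum.

Hence $N-1$ coordinates equal some $z\in(\sqrt{2/T},1/4)$, and the last is

$$z'=L-(N-1)z\ge(3N+1)/4\ge5/2.$$

From $\phi'(z)=\phi'(z')<T/z'$ we obtain $1-2/(Tz^2)<1/10$, so $Tz^2<9/4$. Throughout the range $2\le Tz^2\le9/4$,

$$\phi''(z)+(N-1)\phi''(z')>T^2/2-T>0. \tag{10}$$

The left side is the $z$-derivative of $\phi'(z)-\phi'(z')$, whose $T$-derivative is $1/z-1/z'>0$. Thus $z(T)$ is unique and analytic, with ${\rm d}z/{\rm d}T<0$.

By Eq. (9), a matrix $B$ with these singular values is symmetric and positive definite, so it has the form $zI+yy^\top$. The diagonal constraint determines $y$ up to signs. The global minimizers are therefore exactly

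$$B_\sigma=zI+yy^\top,\qquad y=\sqrt{1-z}\,(r,\sigma_2,\dots,\sigma_N)^\top,\qquad r=\sqrt{1+\frac{\delta}{1-z}}, \tag{11}$$

with $\sigma_i=\pm1$. Note that ${\rm d}r/{\rm d}T<0$ and $1<r<1.6$. The eigenvalues of $A=C_0^{1/2}B_\sigma$ are real and at least $z/(1+\delta)>0.05$, well above the bottomline.

These minima are nondegenerate. By Eq. (10) and the Cauchy–Schwarz inequality, the Hessian of $\sum_i\phi(\ell_i)$ is positive definite on directions of zero sum. The multiplier is also positive. So if $F$ exceeds its minimum by a small amount $e$, the ordered singular values are within $O(\sqrt e)$ of $(z,\dots,z,z')$, and $\sum_i\ell_i-L=O(e)$.

Equation (9) then puts $B$ within $O(\sqrt e)$ of a matrix $zI+\tilde y\tilde y^\top$. The diagonal constraint gives $\tilde y_i^2=y_i^2+O(\sqrt e)$. Since no $y_i$ vanishes, $B$ is within $O(\sqrt e)$ of some $B_\sigma$. This quadratic growth shows that the Hessian of $F$ at each $B_\sigma$ is positive definite.

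### Splitting the degeneracy

For small $\varepsilon$, the implicit function theorem continues each $B_\sigma$ to a strict local minimum, analytic in $(T,\varepsilon)$. It is the only stationary point nearby, so by (P1) all global minima are among these branches. All branches stay strictly above the bottomline.

We have $B_\sigma^{-2}=z^{-2}I-(z^{-2}-z'^{-2})yy^\top/|y|^2$. Up to a term independent of $\sigma$, the free energy of branch $\sigma$ is therefore

$$F_\sigma=\varepsilon\,\omega(T)\Big(a_1r(T)+\sum_{i\ge2}a_i\sigma_i\Big)^2+O(\varepsilon^2), \tag{12}$$

where $\omega=(1-z)(z^{-2}-z'^{-2})/(z'-z)>0$. The error bound holds uniformly in $T$, also after one $T$-derivative.

Choose $a=(1,-r_0,\theta2^{-3},\dots,\theta2^{-N})$, with $r_0=r(150)$ and $0<\theta<1$. Write $\zeta=\theta\sum_{i\ge3}2^{-i}\sigma_i$. For $\sigma_2=-1$ the square in Eq. (12) exceeds $1$. For $\sigma_2=1$ it equals $(r-r_0+\zeta)^2<1$.

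Take $\theta$ so small that all $2^{N-2}$ values of $\zeta$ lie in the interior of the range of $r_0-r(T)$. The lower envelope of the leading terms then has $2^{N-2}$ arcs. Exactly two branches meet at each junction, and their difference

$$\omega(T)\,(\zeta-\zeta')\,\big(2r(T)-2r_0+\zeta+\zeta'\big)$$

has a simple zero there. These transversal crossings persist for small $\varepsilon$. The derivative of the full free energy along a branch is $-S$, so every crossing is a discontinuous transition. Finally, $C\to I$ as $\delta,\varepsilon\to0$. ∎

## The inhibitory model: proof of Theorem 2

### The input correlations

Let $n$ be a nearest integer to $(N-2)/6$, and let $m=N-2-3n$. Then $n,m\ge1$ and

$$nm=\frac{(N-2)^2}{12}-3\Big(n-\frac{N-2}6\Big)^2=k.$$

The units form three groups $X^+,X^-,K$ of size $n$, a group $Y$ of size $m$, a unit $t$ that closes triangles, and a hub $h$. Let $R=X^+\cup X^-\cup K$. Vectors on $R$ are written as triples, and $i\pm$ denotes the $i$th unit of $X^\pm$.

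Choose unit vectors $u\in\mathbb R^n$ and $v\in\mathbb R^m$ with positive entries such that the numbers $\zeta(\sigma)=u^\top\sigma v$, for $\sigma\in\{\pm1\}^{n\times m}$, are distinct. Almost every choice works, and we refine it at the end.

Put $\Pi=I-uu^\top$. For $\gamma>0$ and $0<\theta\le\gamma\min_iu_i^2$, define a matrix on $R$ by

$$G=I-\gamma\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}\otimes uu^\top-\begin{bmatrix}0&\gamma&\theta\\ \gamma&0&-\theta\\ \theta&-\theta&0\end{bmatrix}\otimes\Pi. \tag{13}$$

Its diagonal blocks are $I$, its $X^+X^-$ block is $-\gamma I$, and all its off-diagonal entries are nonpositive. The absolute row sums of the two $3\times3$ factors give $\|G-I\|\le2\gamma$.

The symmetric matrix $C$ has blocks

$$
\begin{aligned}
C_{RR}&=G, & C_{YY}&=(1-\gamma)I-\eta^2\kappa vv^\top,\\
c_{tt}&=1-\gamma/2, & c_{hh}&=1+3\gamma,\\
C_{Rt}&=\eta^2(u,-\mathbf 1,-\mathbf 1), & C_{Yt}&=\eta^2v,\\
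C_{Rh}&=\eta^3b\,G\mathbf 1, & C_{Yh}&=-\eta v,\\
C_{RY}&=\eta^2(\mathbf 1,\mathbf 1,-\mathbf 1)\mathbf 1^\top+\eta^4(\Phi,0,0),\quad & c_{th}&=0.
\end{aligned} \tag{14}
$$

Here $\kappa,b>0$ and $\Phi\in\mathbb R^{n\times m}$. We choose the parameters in the order $\gamma,\theta,\kappa,b,\Phi$, and finally take $\eta>0$ small. Then $\|C-I\|\le4\gamma$. The temperature ranges over $|T-T_0|\le\gamma$, where $T_0=2-4\gamma$.

### Optimal networks are weak and one-way

At $(C,T)=(I,2)$, Eq. (6) is minimized exactly when $AA^\top=I$. This forces $|W|^2={\rm Tr}(AA^\top)-N=0$. By (P1), all optimal networks for our parameters are therefore as close to zero as we wish, provided $\gamma$ is small. In particular, they are strictly above the bottomline.

Define $E_2(W;C)={\rm Tr}(WCW^\top)+2\,{\rm Tr}(W^2C)$. Expanding Eq. (1) gives

$$
\begin{aligned}
F={}&{\rm Tr}\,C-2\,{\rm Tr}(WC)+E_2(W;C)-\tfrac T2{\rm Tr}\,W^2\\
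&-2\,{\rm Tr}(W^3C)-2\,{\rm Tr}(W^2CW^\top)+\tfrac T3{\rm Tr}\,W^3+O(|W|^4).
\end{aligned} \tag{15}
$$

At $(W,C,T)=(0,I,2)$, the second derivative in an entrywise nonnegative direction $U$ is $2|U|^2+2\,{\rm Tr}\,U^2\ge2|U|^2$. We can thus fix $\gamma$ so small that $8\gamma\sqrt{3n}<1$ and

$$\partial_U^2F\ge|U|^2\quad\text{for all entrywise nonnegative }U \tag{16}$$

on a ball about $0$ containing all optimal networks, whenever $\|C-I\|\le4\gamma$ and $|T-2|\le5\gamma$.

Three facts about an optimal $W$ follow.

1. *All weights are $O(\eta^2)$.* By Eq. (16), $0\ge F(W)-F(0)\ge-2\,{\rm Tr}(WC)+|W|^2/2$. The positive off-diagonal entries of $C$ are $O(\eta^2)$, which gives the claim.

2. *The weights to and from the hub are $O(\eta^3)$.* Write $W=W'+W''$, where $W''$ contains these weights. If the off-diagonal hub correlations were zero, $F$ would be even in $W''$. Since $F$ is affine in $C$, its derivative at $W'$ with respect to a hub weight $w_{ij}$ is linear in those correlations. This derivative is therefore $-2c_{ij}+O(\eta|W'|)\ge-O(\eta^3)$. Hence $0\ge F(W)-F(W')\ge-O(\eta^3)|W''|+|W''|^2/2$.

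3. *Every product $w_{ij}w_{ji}$ vanishes.* Otherwise we could raise either weight and lower the other by the same amount. By Eq. (15), the second derivative along this line is $2(T-c_{ii}-c_{jj})+O(\eta^2)\le-2\gamma+O(\eta^2)<0$, contradicting optimality.

Call a nonnegative matrix *one-way* if it has the third property. Such a matrix has ${\rm Tr}\,W^2=0$. We may now write $W=\eta^2V+\eta^3U$, where $V$ and $U$ are bounded and one-way, $U$ contains the hub weights, and $V$ contains the rest.

Write Eq. (14) as $C=\sum_{j=0}^4\eta^jC_j$. A trace with an odd number of factors from $\{U,U^\top,C_1,C_3\}$ vanishes, because exactly these factors pass between the hub and the other units. Equation (15) becomes

$$F={\rm Tr}\,C+\Lambda+\eta^4f_0(V)+\eta^6\big[f_1(V,T)+f_2(U,V)\big]+O(\eta^7), \tag{17}$$

where

$$
\begin{aligned}
\Lambda&=-2\eta^2\,{\rm Tr}(VC_0)-2\eta^4\,{\rm Tr}(UC_1)\ \ge0,\\
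f_0&=E_2(V;C_0)-2\,{\rm Tr}(VC_2),\\
f_1&=E_2(V;C_2)-2\,{\rm Tr}(VC_4)-2\,{\rm Tr}(V^3C_0)-2\,{\rm Tr}(V^2C_0V^\top)+\tfrac T3{\rm Tr}\,V^3,\\
f_2&=E_2(U;C_0)+E_2(U+V;C_1)-2\,{\rm Tr}(UC_3).
\end{aligned}
$$

### The degenerate minima at leading order

We minimize $f_0$ over one-way $V$. The matrix $C_0$ is block diagonal, with $R$ as one block and every other unit as its own block. So $f_0$ separates over unordered pairs of blocks.

Equation (16) gives $E_2(V;C_0)\ge|V|^2/2$. The entries of $C_2$ within $R$ and within $Y$ are nonpositive, so the minimizing weights there vanish.

For $a\in Y$, a synapse $a\to t$ contributes at best $-v_a^2/(1-\gamma)$, and the reverse synapse at best $-v_a^2/(1-\gamma/2)$. Hence $V_{ta}=v_a/(1-\gamma)$ and $V_{at}=0$.

Next consider a unit of $Y\cup\{t\}$, with diagonal entry $c$ in $C_0$ and column $j\in\mathbb R^R$ in $C_2$. Let $p$ be its weights onto $R$, and $q$ its weights from $R$. They contribute

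$$\psi(p,q)=c|p|^2+q^\top Gq+2p^\top Gq-2j\cdot(p+q). \tag{18}$$

At a minimizer $\psi\le0$, so $|p+q|\le4|j|\le4\sqrt{3n}$. If $j_r=-1$, the derivatives of $\psi$ in $p_r$ and $q_r$ are at least $2(1-8\gamma\sqrt{3n})>0$. Thus $p_r=q_r=0$ for every such $r$.

For the unit $t$, only $X^+$ remains, and its coordinates decouple. Since $c_{tt}<1$, the minimizer has $V_{i+,t}=u_i/(1-\gamma/2)$ and $V_{t,i+}=0$.

For $a\in Y$, only $X^+\cup X^-$ remains, and the pairs $\{i+,i-\}$ decouple. If both synapses of a pair leave $a$, or both enter $a$, the minimum is $-2/(1-\gamma)$. If one leaves with weight $p$ and one enters with weight $q$, we minimize $(1-\gamma)p^2+q^2-2\gamma pq-2p-2q$. The minimizer is

$$p=\alpha=\frac{1+\gamma}{1-\gamma-\gamma^2},\qquad q=\beta=\frac1{1-\gamma-\gamma^2}.$$

Its value is $-(\alpha+\beta)<-2/(1-\gamma)$, so each pair takes one of its two mixed states.

Therefore $f_0$ has exactly $2^k$ minimizers $V_\sigma$. Writing $P=V_{RY}$ and $Q=V_{YR}^\top$, they have

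$$P_{i\pm,a}=\tfrac\alpha2(1\pm\sigma_{ia}),\qquad Q_{i\pm,a}=\tfrac\beta2(1\mp\sigma_{ia}), \tag{19}$$

and zero rows on $K$. These minimizers do not depend on $\theta,\kappa,b$ or $\Phi$. Below we write $y=\sigma v$, so that $\zeta=u\cdot y$.

### The response of the hub

We now minimize $f_2(U,V_\sigma)$ over one-way $U$. It separates into the hub's connections with $Y$, with $t$, and with $R$. The part for $Y$ is a positive quadratic form with no linear term, since $V_\sigma$ vanishes within $Y$. It is minimized at zero. The part for $t$ does not depend on $\sigma$.

The part for $R$ is $\psi(p,q)-2p\cdot Qv$, where Eq. (18) now has $c=1+3\gamma$ and $j=bG\mathbf 1+Pv$. Put $z=G^{-1}j=b\mathbf 1+G^{-1}Pv$. Completing the square gives

$$-z^\top Gz+(p+q-z)^\top G(p+q-z)+p^\top(cI-G)p-2p\cdot Qv.$$

Since $G\succeq I/2$ and $cI-G\succeq\gamma I$, this is at least

$$-z^\top Gz+\sum_{r\in R}\Big[\tfrac12(p_r+q_r-z_r)^2+\gamma p_r^2-2p_r(Qv)_r\Big]. \tag{20}$$

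A summand with $p_r=0$ is nonnegative. If $p_r>0$, then $q_r=0$ and the summand is at least $\gamma z_r^2/4-2(Qv)_r^2/\gamma$. Choose $b$ so large that this quantity and $z_r$ are positive for all $r$ and $\sigma$. The minimum is then $-z^\top Gz$, attained at $p=0$, $q=z$.

By Eq. (19), $Pv$ is a constant vector plus $\frac\alpha2(y,-y,0)$. Equation (13) gives, for every $\xi\perp u$,

$$G(u,-u,0)=(1+\gamma)(u,-u,0),\qquad G(\xi,-\xi,2\theta\xi)=(1+\gamma-2\theta^2)(\xi,-\xi,0).$$

Decompose $y=\zeta u+\Pi y$. Up to an affine function of $\sigma$, we obtain

$$\min_Uf_2(U,V_\sigma)=-\frac{\alpha^2}2\left[\frac{\zeta^2}{1+\gamma}+\frac{|y|^2-\zeta^2}{1+\gamma-2\theta^2}\right]=\mu\zeta^2-\lambda|y|^2, \tag{21}$$

where

$$\lambda=\frac{\alpha^2}{2(1+\gamma-2\theta^2)},\qquad \mu=\lambda-\frac{\alpha^2}{2(1+\gamma)}>0.$$

Let $U_\sigma$ be a minimizer. The network $W_\sigma=\eta^2V_\sigma+\eta^3U_\sigma$ satisfies all constraints for small $\eta$, is one-way, and has $\Lambda=0$.

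### Cancelling the unwanted terms

Consider $f_1(V_\sigma,T)$. Every nonzero block of $V_\sigma$ joins two different groups among $R$, $Y$ and $\{t\}$. Only the blocks joining $R$ and $Y$ depend on $\sigma$, and they do so affinely.

A closed walk that changes group exactly three times uses each pair of groups once. So all cubic terms in $f_1$ are affine in $\sigma$. The same holds for the terms of $E_2(V_\sigma;C_2)$ that use an off-diagonal block of $C_2$.

The only nonzero diagonal block of $C_2$ is $-\kappa vv^\top$. Up to constants, it contributes

$$-\kappa\big(|Pv|^2+2\,Pv\cdot Qv\big)=\kappa\alpha(\beta-\alpha/2)|y|^2.$$

Since $\beta>\alpha/2$, we can choose $\kappa>0$ to cancel the term $-\lambda|y|^2$ in Eq. (21).

Temperature enters $f_1$ only through the triangles $a\to t\to i{+}\to a$:

$$\tfrac13{\rm Tr}\,V_\sigma^3=\tau\sum_{i,a}u_iv_a(1-\sigma_{ia})={\rm const}-\tau\zeta,\qquad \tau=\frac{\beta}{2(1-\gamma)(1-\gamma/2)}. \tag{22}$$

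Finally, $-2\,{\rm Tr}(V_\sigma C_4)={\rm const}-(\alpha-\beta)\sum_{i,a}\Phi_{ia}\sigma_{ia}$, and $\Phi$ appears nowhere else in $f_1$ or $f_2$. As $\alpha\ne\beta$, we can choose $\Phi$ to cancel all remaining linear terms at $T=T_0$.

It follows that $f_1(V_\sigma,T)+\min_Uf_2(U,V_\sigma)$ equals Eq. (4), up to a function of $T$ alone. Equivalently, up to such a function, it equals

$$\frac{\tau^2}{4\mu}(T-T_\sigma)^2,\qquad T_\sigma=T_0+\frac{2\mu}\tau\zeta(\sigma). \tag{23}$$

We have $|\zeta|\le\sqrt k$, and $\mu\to0$ as $\theta\to0$, while $\tau$ depends only on $\gamma$. A small enough $\theta$ thus places all $2^k$ distinct temperatures $T_\sigma$ inside the window.

### Transitions of the exact model

Take any sequence of optimal networks with $\eta\to0$, and pass to a subsequence on which $(T,V,U)$ converges. Compare their free energies with that of $W_{\sigma'}$ for an arbitrary $\sigma'$, using Eq. (17) and $\Lambda\ge0$.

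At order $\eta^4$, the comparison shows that the limit of $V$ minimizes $f_0$, so it is some $V_\sigma$. Along the whole sequence we also have $f_0(V)\ge f_0(V_{\sigma'})$. Discarding this nonnegative difference and dividing by $\eta^6$ gives, in the limit,

$$f_1(V_\sigma,T)+f_2(U,V_\sigma)\le f_1(V_{\sigma'},T)+f_2(U_{\sigma'},V_{\sigma'}).$$

By Eq. (23), $T_\sigma$ is therefore nearest to $T$ among all the $T_{\sigma'}$.

Now let $T_\sigma<T_{\sigma'}$ be consecutive. Uniformly on $[T_\sigma,T_{\sigma'}]$, every optimal network has $V$ within $o(1)$ of $V_\sigma$ or $V_{\sigma'}$ as $\eta\to0$. Only the first case occurs at the left endpoint, and only the second at the right endpoint.

Since ${\rm Tr}\,W={\rm Tr}\,W^2=0$, Eq. (22) gives

$$S=-\tfrac13{\rm Tr}\,W^3+O(\eta^8)=\eta^6\big[\tau\zeta+{\rm const}+o(1)\big], \tag{24}$$

with $\zeta=\zeta(\sigma)$ or $\zeta(\sigma')$ respectively. For small $\eta$, a gap separates the entropies in the two cases. By (P3), a discontinuous transition between them occurs strictly inside the interval. There are $2^k-1$ such intervals, which proves Eq. (3).

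### The number of reversed synapses

It remains to choose $u$ and $v$. Draw the entries of $\tilde u$ and $\tilde v$ independently and uniformly from $[1,2]$, and normalize them. The values $\zeta(\sigma)$ are almost surely distinct.

Fix $\rho>0$ and a nonzero $\Xi\in\{0,\pm1\}^{n\times m}$, with nonzero row $i$. The probability that $|(\Xi\tilde v)_i|\le\rho$ is at most $2\rho$. Outside this event, conditioning on everything except $\tilde u_i$ shows that $|\tilde u^\top\Xi\tilde v|\le\rho^2$ has probability at most $2\rho$.

The binomial entropy bound shows that at most $2^{k/10}$ matrices $\Xi$ have at most $k/100$ nonzero entries. Take $\rho=2^{-k/10}/5$. With probability at least $1/5$, all the nonzero ones satisfy $|\tilde u^\top\Xi\tilde v|>\rho^2$. Fix such a choice.

If two consecutive patterns differ in at most $k/100$ entries, their values of $\tilde u^\top\sigma\tilde v$ now differ by more than $2\rho^2$. All values lie in $[-4k,4k]$, so there are at most $4k/\rho^2=100k\,2^{k/5}$ such pairs. By Eq. (19), each changed entry reverses two synapses. ∎

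## Counting transitions: proof of Theorem 3

We use two standard results of real algebraic geometry [12,13]. In both, $\ell\le3$, $d\ge2$, and the coefficients are arbitrary real numbers.

**Projection.** Suppose a subset of $\mathbb R^{\nu+\ell}$ is defined by sign conditions on a bounded number of polynomials of degree at most $d$. Its projection to $\mathbb R^\ell$ is defined by a Boolean combination of sign conditions on $d^{O(\nu)}$ polynomials of degree $d^{O(\nu)}$.

**Cylindrical decomposition.** Given $s$ polynomials of degree at most $d$ on $\mathbb R^\ell$, there is a cylindrical decomposition into $(sd)^{O(1)}$ cells on each of which every polynomial has constant sign.

We also use that a semialgebraic curve in the image of a semialgebraic map has a semialgebraic lift, which is differentiable except at finitely many points.

### Part (a)

Let $\Omega\subset\mathbb R^2$ be the set of pairs $(\Delta,E)$, with $\Delta=\det A=e^{-S}$, attained under the constraints. Introduce as extra variables the entries of $A^{-1}$, the real and imaginary parts of a Schur decomposition of $A$, and the partial products of its eigenvalues. Add a squared slack variable for each inequality.

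All conditions are then quadratic equations in $O(N^2)$ real variables. Their sum of squares is a single quartic equation. By projection, $\Omega$ is described by $2^{O(N^2)}$ polynomials of degree $d=2^{O(N^2)}$, which we may take irreducible.

Cylindrical decomposition cuts the $\Delta$-axis at $2^{O(N^2)}$ points. Over each remaining interval, either $\Omega$ is empty or its lower edge $e(\Delta)$ is a continuous root of one of these polynomials, say $p(\Delta,e)=0$.

Make further cuts at the $O(d^2)$ points where $p=\partial p/\partial e=0$. Between cuts, $e$ is analytic, and

$$\frac{{\rm d}^2e}{{\rm d}S^2}=\Big(\Delta\frac{\rm d}{{\rm d}\Delta}\Big)^2e$$

is a rational function of $(\Delta,e)$ of degree $O(d)$. By Bézout's theorem, it either has $O(d^2)$ zeros, at which we also cut, or vanishes identically. In the latter case $e$ is both algebraic and affine in $\ln\Delta$, hence constant.

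There are still only $2^{O(N^2)}$ cuts. Between them, ${\rm d}e/{\rm d}S$ is strictly monotone or identically zero. An optimal network whose determinant lies between two cuts must satisfy $E=e(\Delta)$ and ${\rm d}e/{\rm d}S=T$. So for each $T>0$, each interval contains at most one optimal determinant. In particular, there are finitely many optimal entropies at each temperature.

At a discontinuous transition, the closed interval spanned by the optimal determinants must therefore contain a cut. By (P2), these nondegenerate intervals have disjoint interiors, so each cut belongs to at most two of them. This proves (a).

### Persistence under perturbation

At a transition $T_*$, choose a non-optimal entropy $S_*$ between two optimal ones. This is possible by the finiteness just proved. By (P1), $S_*$ is not optimal anywhere in a neighborhood of $(C,T_*)$.

By (P2), all optimal entropies lie below $S_*$ at $T_*-\delta$ and above it at $T_*+\delta$. For small fixed $\delta$, this remains true for all $C'$ close enough to $C$, again by (P1). Then (P3) gives a transition for $C'$ within $\delta$ of $T_*$. If the original transition is away from the bottomline, (P1) shows that the new one is too.

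Thus the lower bounds (2) and (3) hold on open sets of inputs, and it suffices to prove (b) for a dense set of $C$.

### Part (b)

We assume the following property. For every principal submatrix $C_{\mathcal I}$ of size $n$ and every invertible diagonal $D$, the symmetric matrices commuting with $DC_{\mathcal I}D$ form a space of dimension at most $2n$.

Almost every $C$ has this property. If a symmetric matrix has eigenvalue multiplicities $n_1,\dots,n_r$, its commuting space has dimension $g=\sum_in_i(n_i+1)/2$. The symmetric matrices with these multiplicities form a set of codimension $g-r$. If $g>2n$, this codimension exceeds $n$. Allowing the $n$ parameters of $D$ therefore still leaves a null set of exceptional $C_{\mathcal I}$.

*Stationary points.* Away from the bottomline, an optimal network makes

$${\rm d}F={\rm Tr}\big[(TI-2M)A^{-1}{\rm d}A\big]$$

vanish for every ${\rm d}A$ with zero diagonal. So $Z=TI-2M$ equals $DA$ for some diagonal $D$. Since $A$ has unit diagonal, $D$ is the diagonal part of $Z$. Multiplying $C=AMA^\top$ by $D$ on both sides gives Eq. (5). If $\mathcal I$ is the support of $D$, the symmetric matrix $Z$ vanishes outside $\mathcal I\times\mathcal I$.

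Call $(T,Z)$ a *solution* if $T>0$ and $Z$ is symmetric, has this support property, and satisfies Eq. (5). For a solution, set $M=(TI-Z)/2$ and $E={\rm Tr}\,M$.

On $\mathcal I$, the matrix $D^{-1}Z$ is invertible and has unit diagonal. It is a stationary network for the input $C_{\mathcal I}$, with output correlation $M_{\mathcal I}$ and entropy defined using $|\det|$. Outside $\mathcal I$ we have $M=(T/2)I$. Consequently $M$ is positive definite, and along any differentiable path of solutions with fixed $\mathcal I$,

$${\rm d}E=\frac T2\,{\rm d}\ln\det M. \tag{25}$$

Let $\Sigma\subset\mathbb R^3$ be the set of triples $(T,E,\det M)$ arising from solutions. Its fiber over each $T$ is finite. Otherwise the fiber would contain a nonconstant algebraic arc, and after lifting, Eq. (25) would make $E-\frac T2\ln\det M$ constant on a subarc. This is impossible because the logarithm is transcendental.

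*The complexity of $\Sigma$.* By Eq. (5), $Z$ commutes with $DCD$. Our assumption on $C$ implies that, given $D$, this linear condition and some set of at most $2N$ entries determine $Z$ uniquely. There are $2^{O(N\log N)}$ choices of $\mathcal I$ and of the positions of those entries.

Fix one choice. Wherever the linear system has full column rank, Cramer's rule applied to its normal equations expresses $Z$ as a rational function of degree $O(N^2)$. Its arguments are $D$ and the chosen entries, at most $3N$ variables in all.

Substitute this expression into the conditions defining a solution and its triple. Clear denominators, require them to be nonzero, and combine the equations into a sum of squares. We obtain a bounded number of polynomial conditions of degree $N^{O(1)}$ in $O(N)$ variables. Projecting, and taking the union over all choices, describes $\Sigma$ by $2^{O(N\log N)}$ polynomials of degree $2^{O(N\log N)}$.

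*Counting crossings.* Take a cylindrical decomposition in the order $(T,E,\det M)$. It has $2^{O(N\log N)}$ cells. Over each of its open $T$-intervals, $\Sigma$ is a finite union of continuous graphs. Any two of them have either identical energies or different energies throughout the interval.

Along each graph, Eqs. (6) and (25) give

$$\frac{\rm d}{{\rm d}T}\,\frac FT=-\frac E{T^2} \tag{26}$$

except at finitely many points. For two graphs with different energies, the difference of $F/T$ is thus strictly monotone, so their free energies agree at most once.

Every discontinuous transition away from the bottomline is either such a crossing or an endpoint of a $T$-interval. The number of pairs of graphs and the number of endpoints are both $2^{O(N\log N)}$, which proves (b). ∎
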